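# Recovering Individual Demands from Aggregate Demand Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices for $m$ divisible goods and sees only the total purchase of $n$ buyers, whose budgets and utilities are unknown. Efficient learning algorithms for such Fisher markets exist for linear, Leontief and CES utilities, in which spending shares do not depend on income. We consider piecewise-linear concave utilities, which can rationalize every finite set of rational choices. We prove that in every such market, aggregate demand determines the entire distribution of individual demands. When utilities are also separable, with at most $K$ pieces per good, we compute this distribution at any prices in polynomial time from aggregate queries alone. We also learn to predict it in polynomial time under any distribution of prices, and for generic markets we recover all utilities and budgets. Predicting correctly at all prices simultaneously is harder: its query complexity is $K^{\log_2 n}$, up to polynomial factors. Without separability, recovering individual demands can take exponentially many queries, even for two buyers and two goods.

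## 1 Introduction

We ask how much a seller can find out about its individual customers from total sales. The seller chooses prices, every buyer purchases a best affordable bundle, and the seller is told the sum of these bundles. It would like to know what the summands are, which preferences produced them, and what they will be at other prices.

Bei, Chen, Garg, Hoefer, and Sun (2016) introduced this query problem and solved it for Fisher markets with linear, Leontief and CES utilities. Each of these buyers is described by one number per good and buys goods in the same proportions at every income. A customer who wants the first unit of a good more than the tenth, or who turns to luxuries once her needs are met, falls outside these classes.

Piecewise-linear concave (PLC) utilities express such behavior. They rationalize any finite data set that some non-satiated utility rationalizes (Afriat 1967). Their separable subclass (SPLC) is a standard model of decreasing marginal utility, and it is rich enough to make equilibrium computation PPAD-hard (Chen and Teng 2009; Vazirani and Yannakakis 2011).

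One would expect summation to destroy most information about such flexible buyers. We show that it preserves the full distribution of their demands, and we determine how many queries are needed to extract it.

### 1.1 Preliminaries

A *Fisher market* has $m\ge2$ goods and at most $n$ buyers. Buyer $i$ has a budget $b_i>0$ and a utility $u_i:\mathbb R^m_+\to\mathbb R$. A utility is *PLC* if it is the minimum of finitely many affine functions with nonnegative, nonzero gradients. It is *SPLC* if $u_i(x)=\sum_j u_{ij}(x_j)$, where every $u_{ij}$ is nondecreasing, concave and piecewise linear, and at least one is strictly increasing. Zero slopes are allowed, so buyers may ignore goods or be satiated in them.

We measure bundles per unit of budget. That is, we replace $u_i(x)$ by $u_i(b_ix)/b_i$ and write $x_i(p,t)$ for an optimal bundle of this utility at prices $p>0$ and income $t$. Thus $x_i(p,t)=x_i(p/t,1)$, and the actual purchase at prices $p$ is $b_i\,x_i(p,1)$. The curve $t\mapsto x_i(p,t)$ is the *Engel curve* of buyer $i$ at $p$. The *aggregate demand* and the *demand distribution* are

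$$Z(p)=\sum_i b_i\,x_i(p,1),\qquad \mu(p)=\sum_i b_i\,\delta_{x_i(p,1)},$$

where $\delta_x$ is the unit mass at $x$. The measure $\mu(p)$ is an anonymous list of all budgets and purchases, in which buyers with proportional purchases are pooled.

A *query* $p$ returns $Z(p)$ exactly, with ties broken arbitrarily. For SPLC markets we define $\mu(p)$ at ties by favoring goods of larger index.

In our algorithms, each $u_{ij}$ has at most $K$ pieces. Before the normalization above, all budgets, slopes and breakpoints are $L$-bit integers. The learner knows only $n,m,K,L$. "Polynomial" refers to these four numbers and to the bit length of any given prices. A *predictor* is a data structure of polynomial size that guesses $\mu(p)$, and hence $Z(p)$, in polynomial time without queries.

### 1.2 Our Contribution

Our first result is that two PLC markets with the same aggregate demand have the same demand distribution (Theorem 1). No genericity is required, and the numbers of buyers and goods are arbitrary. In this generality the distribution can be exponentially hard to find (Theorem 2).

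Our main algorithm shows that separability removes this obstacle. In every SPLC market, $\mu(p)$ can be computed deterministically in polynomial time from aggregate queries (Theorem 3). Up to a polynomial overhead, a seller who sees total sales is therefore as powerful as one who sees anonymous, pooled receipts. Under an explicit condition that holds generically for $m\ge3$, we recover every utility and budget in polynomial time (Theorem 4). Some condition is necessary, since different SPLC markets can have identical demand.

Prediction needs no such condition. Every SPLC market can be learned in polynomial time with polynomially many mistakes, and hence in the PAC model with queries (Theorem 5). A predictor that is correct at *all* prices can be found with
$$K^{\lfloor\log_2 n\rfloor}\cdot\mathrm{poly}(n,m,K,L)$$
queries, and this is optimal up to the polynomial factor (Theorems 6 and 7). Such a predictor can also be found in quasi-polynomial time, and in polynomial time for each fixed $K$. The algorithm that attains the optimal query bound is not computationally efficient, and we leave open whether time $K^{O(\log n)}\cdot\mathrm{poly}$ is possible.

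Like Bei et al., we rely on exact answers. We also use the price level to vary incomes, so our results do not cover exchange markets.

### 1.3 Related Work

Learning from revealed preference was first studied for one buyer (Beigman and Vohra 2006; Zadimoghaddam and Roth 2012). Balcan et al. (2014) gave query algorithms for a single linear, Leontief, CES or SPLC buyer. Bei et al. (2016) extended the first three classes to many buyers. Goldberg, Lock, and Marmolejo-Cossío (2020) learn strong substitutes demand, including sums of unit-demand buyers, in a quasi-linear model without income effects. We know of no earlier algorithm for several SPLC buyers with aggregate feedback.

Classical results show that aggregation can erase the structure of individual demand (Sonnenschein 1973; Chiappori and Ekeland 1999). Individual demands can be identified, under regularity conditions, if individual incomes are observed and vary separately (Chiappori et al. 2004; Kübler, Malhotra, and Polemarchakis 2021). Our budgets are fixed and unobserved. The closest identification results are those of Sandomirskiy and Ushchev (2024). They treat homothetic preferences, allow infinite populations, and relate identification to the extreme points of a preference domain. Theorem 1 concerns finite populations and needs no homotheticity.

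We borrow several techniques. Adding goods one at a time, and separating buyers by the linear factors of a denominator, both come from Bei et al. Our predictor is built as in the learning of multiplicity automata (Beimel et al. 2000). The fact that $\log_2n$ coordinates isolate an atom of a sparse measure, and the parity examples showing that it is tight, are familiar from population recovery and mixture learning (Wigderson and Yehudayoff 2016; Chen and Moitra 2019).

## 2 PLC Utilities

### 2.1 Identifying the Demand Distribution

PLC buyers have polygonal Engel curves. We show that the kinks of aggregate demand reveal where these curves turn, and that its poles reveal in which directions.

**Lemma 1.** *For a PLC buyer and all $p$ outside finitely many hyperplanes through the origin, demand is unique at every income. The Engel curve is then a polygonal path that starts at $0$ and ends in a ray. Only finitely many such paths occur.*

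*Proof.* Consider the polyhedron $Q=\{(x,s):x\ge0,\ s\le u(x)\}$. For each face of dimension at least two, choose a nonzero vector $(v,0)$ parallel to it, and exclude the prices with $p\cdot v=0$.

The optimal utility is a concave, strictly increasing, piecewise-linear function of income $t$. Let $\kappa+\lambda t$ be one of its pieces, valid on the maximal interval $I$. The inequality $s-\lambda\,p\cdot x\le\kappa$ holds on $Q$. It is tight exactly at the points $(x,u(x))$ where $x$ is a demand for an income in $I$. Since $\lambda>0$, every $(v,0)$ parallel to this face has $p\cdot v=0$. So the face is an edge of $Q$, parametrized by $t\in I$. The lemma follows because $Q$ has finitely many edges. □

**Theorem 1.** *Let $U$ be an open cone of positive prices. Suppose two PLC markets have the same aggregate demand at every $p\in U$ at which all demands are unique. Then they have the same demand distribution at every such $p$.*

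*Proof.* Remove from $U$ the hyperplanes of Lemma 1 for all buyers in both markets. Also remove the hyperplanes $p\cdot y=p\cdot y'$, where $y\ne y'$ are vertices of possible paths. Partition the remaining prices into finitely many classes according to the tuple of all Engel curves. Fix a class $\Pi$ that is not a Lebesgue null set.

For a vertex $y$ and a unit vector $v$, let $w(y,v)$ be the total budget in the first market that leaves $y$ in direction $v$, minus the total budget that arrives at $y$ in direction $v$. Define $w'$ likewise for the second market. Every direction that occurs has $p\cdot v>0$ on $\Pi$. Summing over the edges of the paths gives, for $p\in\Pi$,

$$Z(p/t)=\sum_{y,v}w(y,v)\,(t-p\cdot y)_+\,\frac{v}{p\cdot v},\tag{1}$$

$$\mu(p)=\sum_{y,v:\ p\cdot y\le1}w(y,v)\;\delta_{\,y+(1-p\cdot y)v/(p\cdot v)}.\tag{2}$$

In (2), the two ends of a fully traversed edge place opposite masses at the point where its line meets $p\cdot x=1$. Only the edge containing the demand survives.

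The function (1) of $t$ is the same in both markets. Comparing its changes of slope at $t=p\cdot y$, or its initial slope when $y=0$, we get
$$\sum_v\big(w(y,v)-w'(y,v)\big)\frac{v}{p\cdot v}=0\qquad\text{for all }p\in\Pi .$$
A rational function that vanishes on a non-null set vanishes identically. Distinct directions in this sum are not parallel, because all have $p\cdot v>0$. Multiply by one form $p\cdot v$ and evaluate at a point of $\mathbb R^m$ where only this form vanishes. This gives $w(y,v)=w'(y,v)$.

By (2), the distributions agree on $\Pi$, and hence on a dense subset of $U$. By the maximum theorem, demand is continuous wherever it is unique, which completes the proof. □

Piecewise linearity matters here. Two buyers who each spend one unit of money on a different good have the same aggregate demand as a single Cobb–Douglas buyer.

### 2.2 A Lower Bound

Both of our lower bounds use the following standard observation.

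**Fact 1.** *Suppose each query distinguishes a market $\mathcal M_0$ from at most a fraction $\gamma$ of a finite family of alternatives, and no output is correct for both $\mathcal M_0$ and an alternative. Then success probability $2/3$ requires $1/(3\gamma)$ queries.*

Indeed, with $q$ queries, the runs on $\mathcal M_0$ and on a random alternative coincide except with probability $q\gamma$. Hence $2/3\le1/3+q\gamma$.

**Theorem 2.** *Computing $\mu(p)$ at a given $p$ requires $\Omega(2^L)$ queries in PLC markets with two goods, two buyers, four pieces per utility and $L$-bit coefficients.*

*Proof.* All budgets are $1$. In $\mathcal M_0$ both utilities are $\min\{x_1,x_2\}$. For $s=1,\dots,2^L-2$, let $\mathcal M_s$ contain a buyer with utility
$$\min\{2x_1,\ 2x_2,\ x_1+s,\ x_2+s+1\}$$
and her mirror image. Her Engel curve follows the diagonal to $(s,s)$, moves to $(s+2,s+1)$, and then follows the line $x_1-x_2=1$.

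Let $\tau=1/(p_1+p_2)$. If $\tau\le s$ or $\tau\ge s+2$, the aggregate demand lies on the diagonal and costs $2$, as in $\mathcal M_0$. So each query distinguishes at most two alternatives. At $\tau=2^L$, however, the individual demands lie on the diagonal only in $\mathcal M_0$. Apply Fact 1. □

## 3 SPLC Utilities

Let $f_{ij}$ be the right derivative of the normalized $u_{ij}$. Its maximal intervals of constancy are *segments*. Buyer $i$ purchases segments in decreasing order of slope divided by price, and never purchases a segment of slope zero. A buyer who values only one good spends everything on it, so we take her utility to be linear.

Let $G_j$ consist of $0$ and all breakpoints of the functions $f_{ij}$. Let $R_{kj}$ be the set of ratios $f_{ik}(x)/f_{ij}(y)$ in which both terms are positive. Then $|G_j|\le nK$ and $|R_{kj}|\le nK^2$. All elements of these sets are *short*, meaning ratios of $L$-bit integers. Distinct short numbers differ by more than $2^{-2L}$.

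**Generic prices.** Put $H=nK^22^{2L+2}$. Call $p$ *generic* if $p\cdot v\ne0$ for every nonzero rational vector $v$ whose numerators and denominators are at most $H$ in absolute value. Generic prices produce no ties.

For rational $p$, the vector $p+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$ is generic for all positive $\varepsilon\le2^{-\mathrm{poly}}$. This is because its product with $v$ is a nonzero polynomial in $\varepsilon$ with coefficients of polynomial bit length. For small $\varepsilon$ this perturbation implements our tie-breaking rule. For the same reason, $(r_0+\varepsilon,1)$ is generic for two goods when $r_0\ge0$ is rational.

**Fact 2.** *Let $p$ be generic and rational, and let $\varphi(t)=\sum_z w(z)(t-p\cdot z)_+$ be a finite sum over points with short coordinates. For any given such point $z$, three evaluations of $\varphi$ determine $w(z)$.*

Indeed, the numbers $p\cdot z$ are distinct and have polynomial bit length, so they differ by more than some $\eta=2^{-\mathrm{poly}}$. At $t=p\cdot z$ we then have $\varphi(t+\eta)-2\varphi(t)+\varphi(t-\eta)=\eta\,w(z)$.

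### 3.1 Learning Breakpoints and Slope Ratios

Fact 2 measures a kink whose position is known. The difficulty is to find the positions: as Theorem 2 shows, nearby kinks can cancel and leave no trace elsewhere. We sweep the price ratio of two goods, and show that the kinks which are new at any step cannot cancel.

**Lemma 2.** *All sets $G_j$ and $R_{kj}$ can be found in polynomial time.*

*Proof.* Consider two goods, say $1$ and $2$. Give them prices $p=(r,1)$ with $r\notin R_{12}$, and give all other goods the price $2^L\max\{r,1\}$. A buyer then turns to other goods only after exhausting her positive-slope segments of goods $1$ and $2$.

At income $t$, buyer $i$ purchases the unit of good $1$ at position $x\le t/r$ exactly when $f_{i1}(x)>r f_{i2}(t-rx)$, apart from a null set of $x$. Therefore the aggregate demand for good $1$ is

$$Z_1=\int_0^{t/r}F_r(x,t-rx)\,dx,\qquad F_r(x,y)=\sum_i b_i\,\mathbf 1[f_{i1}(x)>r f_{i2}(y)].\tag{3}$$

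The *strip* of buyer $i$ is $[0,c_i)\times[0,\infty)$, where $[0,c_i)$ is the set on which $f_{i1}>0$. A *cell* of buyer $i$ is the product of a positive-slope segment of good $1$ and one of good $2$. Its *ratio* is the value of $f_{i1}/f_{i2}$ on it. Thus $F_r$ is the budget-weighted sum of the indicators of all strips, minus those of all cells of ratio below $r$.

The indicator of a rectangle $[\alpha,\alpha')\times[\gamma,\gamma')$ is a signed sum of indicators of quadrants $z+\mathbb R_+^2$. The *corners* $z=(\alpha,\gamma),(\alpha',\gamma')$ have sign $+$, and the other two have sign $-$. Points with an infinite coordinate are omitted. Let $w_r(z)$ be the resulting coefficient of $z$ in $F_r$. Then (3) becomes

$$rZ_1=\sum_z w_r(z)\,(t-p\cdot z)_+.\tag{4}$$

We maintain sets $X\subseteq G_1$ and $Y\subseteq G_2$. A corner outside $X\times Y$ is *hidden*. By Fact 2 we can measure $w_r$ on $X\times Y$ and subtract these terms from (4). Call the remainder $\varphi(t)$. For $t\ge2^L(r+1)$ it is affine, and we call this affine function its *tail*.

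---

**Algorithm 1: SPLC-SWEEP**

1. Set $X\leftarrow\{0\}$, $Y\leftarrow\{0\}$, $r_0\leftarrow0$.
2. Set $r\leftarrow r_0+\varepsilon$.
3. While the tail of $\varphi$ is nonzero, find a hidden corner $z$, add $z_1$ to $X$ and $z_2$ to $Y$, and update $\varphi$.
4. Find the least element of $R_{12}$ above $r_0$. If there is none, stop. Otherwise record it, assign it to $r_0$, and go to line 2.

---

Here $\varepsilon$ is small enough that $(r,1)$ is generic and $\varepsilon<2^{-7L-2}$. We prove the following invariant: *after line 3, no strip and no cell of ratio at most $r_0$ has a hidden corner.* In particular, $F_r$ is then known.

**Finding a hidden corner.** For integers $s$, consider the condition $\varphi(s\eta)=\varphi((s+1)\eta)=0$. It holds at $s=-1$. If the tail is nonzero, it fails for large $s$. Bisection finds an $s$ at which it holds while it fails at $s+1$. Then $\varphi$ has a kink in $(s\eta,(s+2)\eta)$.

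For small enough $\eta=2^{-\mathrm{poly}}$, continued fractions give the exact position $(r_0z_1+z_2)+\varepsilon z_1$ of this kink. The first summand has denominator at most $2^{3L}$, so a second rounding separates the two summands and yields $z$. Each iteration adds a new breakpoint, so there are at most $2nK$ iterations in total.

**No corner stays hidden.** The *moment* $\sum_{z\text{ hidden}}w_r(z)z$ is an integer vector with entries bounded by $H$, since multiplication by $b_i$ undoes the normalization. When the tail is zero, its product with $p$ is zero. By genericity, the moment is zero when line 3 ends.

For $r_0=0$, the hidden corners are points $(c_i,0)$ with $c_i>0$ and negative weights. A zero moment means that there are none.

Now let $C=[\alpha,\alpha')\times[\gamma,\gamma')$ be a cell, and suppose the invariant has been established for all smaller ratios. The buyer's cells immediately to the right of $C$ and immediately below $C$ have smaller ratios, if they exist. If there is none to the right, then $\alpha'=c_i$, possibly infinite. If there is none below, then $\gamma=0$. Hence

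$$\alpha'\in X\cup\{\infty\},\qquad \gamma\in Y,\qquad\text{and}\qquad \gamma=0\ \text{ or }\ \alpha\in X.\tag{5}$$

If $C$ has hidden corners, (5) leaves the following possibilities for their signed sum.

| Case | Signed sum of hidden corners |
|---|---|
| $\alpha\notin X$, $\gamma'=\infty$ | $(\alpha,0)$ |
| $\alpha\notin X$, $\gamma'<\infty$ | $(\alpha',0)$ if $\gamma'\notin Y$ and $\alpha'<\infty$; otherwise $(0,-\gamma')$ |
| $\alpha\in X$, $\gamma'\notin Y\cup\{\infty\}$ | $(\alpha'-\alpha,0)$ if $\alpha'<\infty$; otherwise $(-\alpha,-\gamma')$ |

Each of these vectors either has a negative second coordinate, or has second coordinate zero and a positive first coordinate. No nonempty positive combination of such vectors is zero. During line 3, the moment is minus the budget-weighted sum of these vectors over the cells of ratio $r_0$. So it vanishes only when none of these cells has a hidden corner. This proves the invariant.

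**Finding the next ratio.** Given a rational $\rho>r_0$ with $O(L)$ bits, we test whether $R_{12}$ meets $(r_0,\rho]$. Put $r'=\rho+\varepsilon$ and $\zeta=2^{-2L-1}$. At prices $(r',1)$, query the budget line through each point
$$(x-\zeta,\ y+\zeta),\qquad x\in(X\setminus\{0\})\cup\{2^L\},\quad y\in Y.$$
Compare each answer with the integral of the known function $F_r$ along the same line.

If $R_{12}$ misses $(r_0,\rho]$, then $F_{r'}=F_r$ and all answers agree. Otherwise, take a cell $C$ with the least ratio above $r_0$. By (5), one test point lies in its interior. Since $F_{r'}\le F_r$ everywhere, with strict inequality on $C$, that answer is smaller. Bisection on $\rho$ and rounding to a short number now implement line 4.

At termination we know $R_{12}$ and the corners of all cells. Every breakpoint is a coordinate of a corner of a cell for some pair of goods. Running the algorithm for all ordered pairs proves the lemma. □

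### 3.2 Learning Individual Demands and Utilities

Let $G=\prod_jG_j$. For $z\in G$, the *edge* $(z,j)$ is the half-open segment from $z$ to the next grid point in direction $j$, or a ray if there is none. At generic prices, each Engel curve is a union of edges. The *flow* on an edge is the total budget of the buyers whose curves contain it.

**Lemma 3.** *For generic rational $p$, all edges with positive flow, and their flows, can be computed in polynomial time.*

*Proof.* Let $\Gamma_i^k\subset\mathbb R^k$ be the path traced when buyer $i$ purchases only the positive-slope segments of goods $1,\dots,k$, in her usual order. This path may be finite. Let $V_k$ be the set of grid points on these paths, with $V_0$ a single point. The paths are monotone, so $|V_k|\le n^2mK$. Deleting the last coordinate maps $\Gamma_i^k$ onto an initial part of $\Gamma_i^{k-1}$. Hence $V_k\subseteq V_{k-1}\times G_k$.

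Given $V_{k-1}$, keep the first $k$ prices and set the others to $2^L\max_jp_j$. At income $t$, spending on a good $j\le k$ is
$$\sum_{z\in V_k}w_j(z)\Big(t-\sum_{l\le k}p_lz_l\Big)_+,$$
where $w_j(z)$ is the flow of the paths $\Gamma_i^k$ out of $z$ in direction $j$, minus their flow into $z$ in that direction. Fact 2 gives $w_j$ on $V_{k-1}\times G_k$, and it is zero elsewhere. Prefix sums along lines in direction $j$ give the flows. Then $V_k$ consists of the origin and the endpoints of the edges with positive flow. Continue until $k=m$. □

To compute $\mu(p)$, apply Lemma 3 to the generic perturbation of $p$. For each edge that meets the hyperplane $p\cdot x=1$, place its flow at the point of intersection. This proves our main algorithmic result.

**Theorem 3.** *In every SPLC market, the demand distribution at any given rational prices can be computed from aggregate demand queries in deterministic polynomial time.*

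**Distributions of quantities and slopes.** An *anchor* is a pair $(j,\sigma)$ with $\sigma\in G_j$. For a fixed anchor, sums range over the buyers with $a_i=f_{ij}(\sigma)>0$. For $k\ne j$, let $\Sigma_k$ be the ordered set of open intervals into which $R_{kj}$ cuts $(0,\infty)$.

Let $\xi_{ik}(r_k)\in G_k\cup\{\infty\}$ be the total length of buyer $i$'s segments of good $k$ with slope above $a_ir_k$. This depends only on the interval containing $r_k$, and we identify $r_k$ with that interval. The function $\xi_{ik}$ is nonincreasing, changes at most $K$ times, and is zero on the top interval. For $r\in\prod_k\Sigma_k$ and $x\in G$ with $x_j=\sigma$, define

$$P(r)=\sum_i b_i\,\delta_{(\xi_{ik}(r_k))_{k\ne j}},\qquad S(x)=\sum_i b_i\,\delta_{(f_{ik}(x_k)/a_i)_{k\ne j}}.$$

By the order in which segments are purchased, for $r_k=p_k/p_j$ and $z_j=\sigma$,

$$\text{the flow on }(z,j)\text{ equals the mass of }P(r)\text{ at }(z_k)_{k\ne j}.\tag{6}$$

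Let $\Psi_j(x,p)$ be the total flow on the edges $(z,j)$ with $z\le x$ and $z_j=x_j=\sigma$. By (6),

$$\Psi_j(x,p)=\sum_ib_i\,\mathbf 1[\xi_{ik}(r_k)\le x_k\ \ \forall k\ne j]=\sum_ib_i\,\mathbf 1[f_{ik}(x_k)<a_ir_k\ \ \forall k\ne j].\tag{7}$$

The last expression is the spending on good $j$ in the *tangent market at $x$*. This is the linear market in which buyer $i$ has the utility vector $g_i(x)=(f_{ik}(x_k))_k$.

**Lemma 4.** *Any $P(r)$ or $S(x)$ can be computed in polynomial time.*

*Proof.* Lemma 3 and (7) give the cumulative distribution functions of both measures. For $S(x)$, choose each $r_k$ just above the desired bound. For $P(r)$, a bound $x_k=\infty$ is simulated by moving $r_k$ to the top interval and taking $x_k=0$.

Each measure has at most $n$ atoms and lies on a product of known sets of polynomial size. We recover its marginals on longer and longer prefixes of the coordinates. The candidate atoms at each step are the previous atoms, extended by every possible next value. Process them in lexicographic order. The mass of a candidate is its cumulative mass, minus the masses of the other candidates that it dominates. □

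**Theorem 4.** *Suppose that for each good $k$, the vectors $g_i(0)$ with entry $k$ deleted are nonzero and pairwise non-proportional. Then all budgets, and all utilities up to positive affine transformations, can be recovered in polynomial time.*

*Proof.* Applying Lemma 4 to the anchors $(j,x_j)$ for all $j$ gives the directions of all vectors $g_i(x)$, together with their budgets. At $x=0$ this lists the buyers, and we fix a scale for each.

Now let $x$ have entry $\sigma\in G_k$ in coordinate $k$ and zeros elsewhere. The vectors $g_i(x)$ and $g_i(0)$ agree outside coordinate $k$. By hypothesis, this identifies both the buyer and her scale, so we can read off $f_{ik}(\sigma)$. These values determine $f_{ik}$. Multiplying the breakpoints by $b_i$ undoes the normalization. □

### 3.3 Predicting Demand

In a general market we cannot follow a buyer from one query to the next, because buyers may merge and separate. We instead learn the map $r\mapsto P(r)$ for every anchor. By (6), these maps give $\mu(p)$ for every $p$.

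Fix an anchor and number the other goods $1,\dots,h$, where $h=m-1$. For a real vector $c$ indexed by the buyers and a nonempty *test set* $T\subseteq\prod_k\Sigma_k$, put

$$P_c^\ell(r)=\sum_ic_i\,\delta_{(\xi_{ik}(r_k))_{k>\ell}},\qquad N_\ell(T)=\{c:\ P^\ell_c(r)=0\text{ for all }r\in T\}.$$

For $\ell=h$, this measure is the number $\sum_ic_i$. We say that $T$ *settles* $r$ if $N_\ell(T\cup\{r\})=N_\ell(T)$ for $\ell=1,\dots,h$. Enlarging $T$ preserves this property.

**Lemma 5.** *With $|T|\cdot\mathrm{poly}$ queries and time, we can build a structure of polynomial size that returns $P(r)$ in polynomial time whenever $T$ settles $r$.*

*Proof.* A *word* of length $\ell$ is a sequence $\omega=((r_1,z_1),\dots,(r_\ell,z_\ell))$ with $r_k\in\Sigma_k$ and $z_k\in G_k\cup\{\infty\}$. Let $c(\omega)_i=b_i$ if $\xi_{ik}(r_k)=z_k$ for all $k\le\ell$, and let it be $0$ otherwise.

The *signature* of $\omega$ is the list $(P^\ell_{c(\omega)}(r'))_{r'\in T}$. To obtain an entry, compute $P(r_1,\dots,r_\ell,r'_{\ell+1},\dots,r'_h)$ and keep the atoms that begin with $z_1,\dots,z_\ell$. The signature is a linear function of $c(\omega)$ with kernel $N_\ell(T)$. Signatures of length-$\ell$ words thus span at most $n$ dimensions, and together they use at most $n|T|$ coordinates.

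Let $B_0$ contain the empty word. Among the one-letter extensions of words in $B_{\ell-1}$, choose a set $B_\ell$ whose signatures form a basis for the span of all their signatures. Store the coefficients that express each extension in this basis, as matrices $A_\ell(r_\ell,z_\ell)$ indexed by $B_{\ell-1}\times B_\ell$. Also store the vector $e=(\sum_ic(\omega)_i)_{\omega\in B_h}$. Signature entries are sums of budgets, so all stored numbers have polynomial bit length.

Suppose $T$ settles $r$, and fix $z$. For $\omega\in B_\ell$, let $v_\ell(\omega)$ be the mass of $P^\ell_{c(\omega)}(r)$ at $(z_k)_{k>\ell}$. Every linear relation among signatures remains valid at $r$, so $v_{\ell-1}=A_\ell(r_\ell,z_\ell)v_\ell$. Therefore the mass of $P(r)$ at $z$ is
$$A_1(r_1,z_1)\cdots A_h(r_h,z_h)\,e.$$
Replacing the later matrices by their sums over $z_k$ gives the mass of any prefix of $z$. We list the atoms by extending prefixes of nonzero mass. At most $n$ of these exist at each length, and we abort if more appear. □

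**Learning from mistakes.** Call a price vector *settled* if, for every anchor, the tuple $r$ given by its generic perturbation is settled. The predictor assembled from Lemma 5 is correct at settled prices.

**Theorem 5.** *Every SPLC market can be learned with aggregate demand queries in each of the following senses.*

*(a) On any sequence of prices, a learner that makes queries only initially and after being told of a mistake predicts $\mu(p)$ with at most $n^2m^2K$ mistakes, in polynomial time per round.*

*(b) Given samples from an arbitrary price distribution and $\theta\in(0,1)$, a learner running in time $\mathrm{poly}(n,m,K,L,1/\theta)$ outputs, with probability $1-\theta$, a predictor that is exactly correct on a fraction $1-\theta$ of the distribution.*

*Proof.* Start with arbitrary singleton test sets. After each mistake, add the tuples of that price vector to them. The price vector was unsettled, so some space $N_\ell(T)$ loses a dimension. There are at most $mnK$ anchors, each with fewer than $m$ spaces of dimension at most $n$. This can happen at most $D=n^2m^2K$ times, proving (a).

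For (b) we use the usual conversion (Angluin 1988). Add $D+1$ batches of $\lceil\theta^{-1}\ln((D+1)/\theta)\rceil$ samples to the test sets. Some batch contains only samples that were settled when it began. If unsettled prices have probability above $\theta$ at the end, they also did when that batch began. For each batch, these two events occur together with probability at most $\theta/(D+1)$. A union bound finishes the proof. □

**Learning all prices.** Let $d=\lfloor\log_2n\rfloor$. A *jump* of buyer $i$ in coordinate $k$ is a pair of adjacent intervals of $\Sigma_k$ on which $\xi_{ik}$ differs. A *pattern* of order $s$ chooses a pair of adjacent intervals in each of $s$ coordinates. It is *real* if all its pairs are jumps of one buyer. A test set *covers* the pattern if each of the $2^s$ ways to pick one interval per pair occurs in some test.

**Lemma 6.** *A nonempty test set that covers all real patterns of order at most $d$ settles every $r$.*

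*Proof.* Let $c\in N_\ell(T)$. For $J\subseteq\{\ell+1,\dots,h\}$, let $\Phi_J(r)$ be the marginal of $P^\ell_c(r)$ on $J$. It depends only on $(r_k)_{k\in J}$. We show by induction that $\Phi_J\equiv0$ for $|J|\le d$. For $J=\emptyset$ this holds because $T$ is nonempty.

The mixed difference of $\Phi_J$ across a pattern $(r_k,r_k')_{k\in J}$ is
$$\sum_ic_i\bigotimes_{k\in J}\big(\delta_{\xi_{ik}(r_k)}-\delta_{\xi_{ik}(r'_k)}\big).$$
If the pattern is not real, every summand vanishes. If it is real, it is covered, so all $2^{|J|}$ values of $\Phi_J$ in the difference vanish. Moreover, if some $r_k$ is the top interval, then $\Phi_J=\delta_0\otimes\Phi_{J\setminus\{k\}}=0$. Working downward from the top intervals gives $\Phi_J\equiv0$.

Finally, a nonzero signed measure with at most $n$ atoms has a nonzero marginal on at most $d$ coordinates. To see this, repeatedly choose a coordinate on which the remaining atoms differ, and keep the atoms with a least frequent value among those that occur. Each step at least halves their number, until one atom is isolated. Hence $P^\ell_c(r)=0$ for every $r$. □

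**Theorem 6.** *For every SPLC market, a predictor that is correct at all prices can be found*

*(a) deterministically, with $K^{\lfloor\log_2n\rfloor}\cdot\mathrm{poly}(n,m,K,L)$ queries;*

*(b) with probability at least $2/3$, in time $\min\{(nK)^{O(\log n)},\,n^{O(K)}\}\cdot\mathrm{poly}(n,m,K,L)$.*

*Proof.* By Lemmas 5 and 6, it suffices to cover the real patterns of order at most $d$ for each anchor. We use one sampling estimate. Given at most $q\ge2$ intervals in each coordinate, draw
$$O\big(q^d(d\log(qm)+\log(1/\theta))\big)$$
uniform points from their product. By a union bound, with probability $1-\theta$ they contain every choice of these intervals on every set of at most $d$ coordinates. Taking $q=2K$ shows that the real patterns of all buyers have a cover $T^*$ of size $K^d\cdot\mathrm{poly}$, since $2^d\le n$.

(a) We determine the real patterns of orders $s=1,\dots,d$ in turn. A *candidate* is a real pattern of order $s-1$ extended by any pair in a new coordinate, where for $s=1$ we extend the empty pattern. Every real pattern of order $s$ is a candidate.

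The points that differ from a point of $T^*$ in at most one coordinate cover all candidates. So the candidates have a cover of size $K^d\cdot\mathrm{poly}$. The learner knows the candidates and finds a smallest cover by exhaustive search, without queries. It then computes $P$ on this cover.

To decide whether a candidate on coordinates $J$ is real, replace $\infty$ by $2^L$ and read the moment $\sum_ib_i\prod_{k\in J}\xi_{ik}(r_k)$ from $P(r)$. Its mixed difference across the candidate is
$$\sum_ib_i\prod_{k\in J}\big(\xi_{ik}(r_k)-\xi_{ik}(r'_k)\big),\qquad r_k<r_k'.$$
All factors are nonnegative, so this is positive exactly when the candidate is real. The union of the covers, together with one arbitrary point, is the required test set.

(b) Sampling from all intervals, with $q=nK^2+1$, gives the first bound.

For the second, we list $n^{O(K)}$ guesses that include the jumps of each buyer. Fix buyer $i$. Let $x^s\in G$ have $x_j^s=\sigma$, and for $k\ne j$ let $x^s_k$ be the left end of her $s$-th segment, or of her last one if she has fewer. The point $x^1$ is known.

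Given $x^s$, her vector $g$ of slope ratios is one of at most $n$ atoms of $S(x^s)$. Choose $r_k$ just below $g_k$, or arbitrarily if $g_k=0$. Her vector $(\xi_{ik}(r_k))_k$ is one of at most $n$ atoms of $P(r)$. If $g_k>0$ and $\xi_{ik}(r_k)<\infty$, then $x_k^{s+1}=\xi_{ik}(r_k)$. Otherwise $x_k^{s+1}=x^s_k$.

Branching on both choices for $K$ rounds gives at most $n^{2K}$ leaves. For each buyer, some leaf lists all her slope ratios and hence all her jumps. At every leaf, sample from the intervals adjacent to the listed ratios, with $q=2K$. For both bounds, $\theta=1/(3n^2mK)$ suffices for a union bound over anchors and buyers. □

### 3.4 A Matching Lower Bound

We hide a parity constraint on the slopes at one grid point. It affects demand only when $\log_2n$ goods are nearly tied there.

**Theorem 7.** *Let $n\ge4$, $K\ge2$ and $d=\lfloor\log_2n\rfloor$. Any algorithm that, with probability $2/3$, outputs a function equal to $Z$ wherever demands are unique needs $K^{d-1}/(3d)$ queries. This holds for SPLC markets with $d$ goods, unit budgets and $L=O(\log K)$.*

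*Proof.* There is one buyer for each $s\in\{0,1\}^d$. Each good has segments starting at $0,1,\dots,K-1$. On the segment of good $k$ that starts at $x_k$, buyer $s$ has slope $a(x_k)+\beta_k$, where $a(x)=2(K-x)-1$ and $\beta_k$ is a bit. The slopes strictly decrease for every choice of bits.

In $\mathcal M_0$ we always take $\beta_k=s_k$. For each $\alpha\in\{0,\dots,K-1\}^d$, the alternative $\mathcal M_\alpha$ has
$$\beta_k=\begin{cases}s_k\oplus s_{k+1}&\text{if }x_k=\alpha_k,\\ s_k&\text{otherwise,}\end{cases}$$
with indices taken cyclically.

At a grid point $x\ne\alpha$, some $\beta_k$ equals $s_k$. Going backward around the cycle then recovers $s$ from $\beta$. So $\beta$ is uniform over $\{0,1\}^d$, and the tangent market is that of $\mathcal M_0$. At $x=\alpha$, the vector $\beta$ is uniform over the vectors of even parity. Any $d-1$ of its bits are still uniform.

**A query distinguishes few alternatives.** Let the oracle use our tie-breaking rule, and let $p$ be the generic perturbation of a query. The answer is determined by the flows at $p$, and hence by their cumulative sums (7). So it can differ between $\mathcal M_0$ and $\mathcal M_\alpha$ only if their tangent markets at $\alpha$ spend differently. Consider the intervals
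$$I_k=\big[a(\alpha_k)/p_k,\ (a(\alpha_k)+1)/p_k\big],\qquad k=1,\dots,d.$$
If two are disjoint, some good is never chosen in these tangent markets. Its bit is then irrelevant, and spending is the same in both.

Otherwise the largest left endpoint lies in every $I_k$. It is one of the $dK$ numbers $a(x)/p_k$. It also determines $\alpha$, because the $K$ possible intervals for each good are disjoint. Hence a query distinguishes at most $dK$ of the $K^d$ alternatives.

**Every alternative has different aggregate demand.** Take generic prices close to $p_1=a(\alpha_1)+1$ and $p_k=a(\alpha_k)+\zeta$ for $k\ge2$, with $\zeta>0$ small. In the tangent market at $\alpha$, a buyer chooses good $1$ exactly when $\beta=(1,0,\dots,0)$. This vector occurs in $\mathcal M_0$ but not in $\mathcal M_\alpha$. By (7) the flows differ, so $\mu(p/t)$ differs for some $t$. By Theorem 1, the aggregate demands differ at some prices where all demands are unique.

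Fact 1 with $\gamma=dK^{1-d}$ completes the proof. □

The construction also shows why Theorem 4 needs a hypothesis. If we change the bits as above for good $1$ only, every tangent market equals that of $\mathcal M_0$. The two markets then have different preferences and identical demand distributions.
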